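# Minimax Saving over Finite Differences in Stochastic Approximation When the Interaction Structure Is Known

Claude

*Autonomous unpublished manuscript*

***Abstract*—On an additive loss in $p$ parameters, simultaneous-perturbation stochastic approximation (SPSA) needs $p$ times fewer measurements than finite-difference SA (FDSA). Cross third partials can cancel this saving. This paper asks what saving can be guaranteed when the loss is a sum of unknown terms that depend on known, overlapping groups of parameters, and only the sum is measured. The losses are strongly convex and the noise is Gaussian. The pure third partials have a given bound on the axes through the minimizer, while the bound on the cross partials is arbitrarily large. For every family of groups, the asymptotic minimax mean-square error over all sequential algorithms is the FDSA value with its factor $p$ replaced by the value $\kappa$ of a convex program. This holds up to a factor that tends to 1 as $p\to\infty$, uniformly in the family, and a two-measurement recursion attains it. If each parameter lies in at most $D$ groups, $\kappa$ is within a factor $O(\log 2D)$ of a packing program with one constraint per group. For groups of size at most $r$, the largest $\kappa$ has exact order $\min\{p,r^2,r\log 2D\}$. The corresponding factor for the best random-directions SA (RDSA) is a fractional chromatic number, which can equal $p$ when $\kappa$ has order $\sqrt p$.**

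***Index Terms*—Gradient approximation, Kiefer–Wolfowitz algorithm, minimax efficiency, optimal design, partial separability, stochastic approximation.**

## I. Introduction

The loss of a large system is often a total over subsystems, each of which responds to only some of the parameters. Total delay in a traffic network is an example. The designer may know which parameters act on which subsystem, yet have no model of the subsystems and observe only a noisy total. Such a loss $L:R^p\to R$ has the partially separable form [8]

$$L(\theta)=\sum_{F\in\mathcal F}L_F(\theta_F). \tag{1.1}$$

Here $\mathcal F$ is a known family of *groups* covering $\{1,\dots,p\}$, and $\theta_F$ lists the components of $\theta$ in $F$. The minimizer $\theta^*$ is to be estimated from $n$ noisy measurements of $L$.

The usual SA algorithms take the form

$$\theta_{k+1}=\theta_k-a_k\hat g_k(\theta_k). \tag{1.2}$$

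Let $u_\ell$ be the $\ell$th unit vector. FDSA spends $2p$ measurements on a gradient approximation whose mean has components

$$\bar g_\ell(\theta)=\frac{L(\theta+cu_\ell)-L(\theta-cu_\ell)}{2c}. \tag{1.3}$$

RDSA takes two measurements $y^{(\pm)}$ at $\theta\pm cd$, where $d$ is random with $Edd^T=I$, and uses $d\,(y^{(+)}-y^{(-)})/(2c)$. SPSA [18] divides by the components of the perturbation instead of multiplying by them.

Chin [4] compared the three algorithms with optimally tuned gains. FDSA needs a number of measurements proportional to $pt_2$, where $t_2$ depends only on the pure third partials $L_{\ell\ell\ell}$. Bernoulli SPSA needs a number proportional to $t_1$, which also involves the cross partials. His test loss is additive, so that $t_1=t_2$, and a footnote observes that the comparison otherwise depends on the loss. That footnote suggests the question studied here. *If we know which parameters interact, but not how strongly, what is the smallest number that can replace $p$ in $pt_2$?*

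The choice of perturbation distribution is studied in [16] and [19], and [12] gives a recent comparison of coordinatewise and simultaneous differences. Minimax properties of finite differences are given in [11]. Minimax rates, up to constants, are known for additive losses [2], and for unstructured losses with a bound on the whole third-derivative tensor [1], [20], [21]. I know of no earlier determination of the rate, or of the constant, for a general family $\mathcal F$.

The nearest analogy is the estimation of sparse Jacobians, where the terms are observed separately and without noise. Direct methods there correspond to graph coloring [6], while elimination methods need only as many differences as the largest group has members [13]. We shall see that RDSA corresponds to fractional coloring. We shall also see that the gain from elimination survives noise and scalar measurements, at a logarithmic cost that cannot in general be avoided.

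Section II defines the algorithm and the number $\kappa$, and proves the minimax result under conditions C1–C3. Section III evaluates $\kappa$ and compares it with RDSA. Section IV works out examples, and Section V concludes.

## II. Conditions and Minimax Estimation Error

### A. Conditions

Each measurement is the value of $L$ at a chosen point plus an independent $N(0,\sigma^2)$ error, with $\sigma>0$. Let $H$ denote the Hessian. For fixed $\mu,M>0$, let $\mathcal L_K$ be the class of three times continuously differentiable losses satisfying the following conditions.

C1: $L$ has the form (1.1).

C2: $\mu I\preceq H(\theta)\preceq KI$ and $\|H(\theta)-H(\theta')\|\le K\|\theta-\theta'\|$ for all $\theta,\theta'$, and $\|\theta^*\|\le K$.

C3: $\sum_\ell L_{\ell\ell\ell}(\theta^*+su_\ell)^2\le M^2$ for all real $s$.

Condition C3 is a uniform version of a bound on $t_2$, and it controls the bias of FDSA. The cross partials are limited only by $K$, which will not appear in the error formulas.

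Let $\mathcal R_n$ be the infimum of $\sup_{L\in\mathcal L_K}E\|\hat\theta-\theta^*\|^2$ over all randomized sequential algorithms that use $n$ measurements. All limits in $n$ are taken with $p$, $\mathcal F$, and $K$ fixed.

### B. The Gradient Approximation

A *design* $\pi$ is the distribution of a random set $B\subseteq\{1,\dots,p\}$ of parameters to be perturbed. Let $V_\ell$ be the linear space of functions, defined on the sets $B\ni\ell$, of the form

$$P(B)=\sum_{F\in\mathcal F:\,F\ni\ell}P_F(B\cap F).$$

Define

$$x_\ell(\pi)=\min\left\{E_\pi[1_{\ell\in B}P(B)^2]:P\in V_\ell,\ P(\{\ell\})=1\right\}, \tag{2.1}$$

$$\kappa(\pi)=\frac1p\sum_{\ell=1}^p\frac1{x_\ell(\pi)},\qquad \kappa=\min_\pi\kappa(\pi). \tag{2.2}$$

Each $x_\ell$ is a minimum of linear functions of $\pi$, so it is concave and upper semicontinuous. Thus (2.2) is a convex program and its minimum is attained. The choice $P\equiv1$ gives $x_\ell\le1$, and a uniformly random singleton gives $x_\ell=1/p$. Hence $1\le\kappa\le p$.

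Suppose $\kappa(\pi)<\infty$, and let $w_\ell$ be a minimizer in (2.1) divided by $x_\ell(\pi)$. Draw $B$ from $\pi$, draw independent symmetric signs $\Delta_i$, and put $d_i=\Delta_i1_{i\in B}$. Measure $y^{(\pm)}$ at $\theta\pm cd$ and set

$$\hat g_\ell(\theta)=w_\ell(B)\,d_\ell\,\frac{y^{(+)}-y^{(-)}}{2c}, \tag{2.3}$$

with $\hat g_\ell=0$ for $\ell\notin B$. The weights $w_\ell(B)$ may be negative.

*Proposition 1:* Under C1, $E\hat g(\theta)=\bar g(\theta)$ for every $\theta$ and every $c>0$. The measurement noise contributes the covariance $\sigma^2(2c^2)^{-1}\mathrm{diag}(1/x_\ell(\pi))$.

*Proof:* A minimizer in (2.1) is orthogonal to every $P\in V_\ell$ with $P(\{\ell\})=0$. Consequently

$$E[1_{\ell\in B}w_\ell P]=P(\{\ell\})\quad(P\in V_\ell),\qquad E[1_{\ell\in B}w_\ell^2]=1/x_\ell(\pi). \tag{2.4}$$

For $B\ni\ell$, let $P(B)=c^{-1}E_\Delta[\Delta_\ell L(\theta+cd)]$. A group not containing $\ell$ contributes zero to $P$. A group $F\ni\ell$ contributes a function of $B\cap F$. Hence $P\in V_\ell$, and $P(\{\ell\})=\bar g_\ell(\theta)$.

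By the symmetry of the signs, $E\hat g_\ell=E[1_{\ell\in B}w_\ell P]$. Both claims now follow from (2.4) and the independence of the signs. □

### C. Mean-Square Error of the Recursion

For $z>0$, put

$$\mathcal E(z)=\left(\tfrac{3}{16}\right)^{1/3}\mu^{-2}\left(M\sigma^2p\,z\right)^{2/3}.$$

*Proposition 2:* Let $\kappa(\pi)<\infty$. Run (1.2) and (2.3) for $N=\lfloor n/2\rfloor$ iterations with

$$\theta_1=0,\qquad a_k=\frac1{\mu k},\qquad c^6=\frac{18\sigma^2p\,\kappa(\pi)}{M^2n}.$$

Then, for every $K$,

$$\limsup_{n\to\infty}\ n^{2/3}\sup_{L\in\mathcal L_K}E\|\theta_{N+1}-\theta^*\|^2\le\mathcal E(\kappa(\pi)). \tag{2.5}$$

*Proof:* Below, $C$ denotes constants that do not depend on $n$, $k$, or $L$.

Row $\ell$ of the Jacobian $J(\theta)$ of $\bar g$ is the average of row $\ell$ of $H(\theta+su_\ell)$ over $|s|\le c$. By C2, $J$ is uniformly bounded and Lipschitz, and $\|J-H\|\le Cc$. For large $n$, therefore, $\bar g$ is strongly monotone with constant $\mu-Cc$ and has a unique zero $\theta_c$. Taylor's formula gives

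$$\bar g_\ell(\theta^*)=\frac1{4c}\int_{-c}^c(c-|s|)^2L_{\ell\ell\ell}(\theta^*+su_\ell)\,ds.$$

By C3, $\|\bar g(\theta^*)\|\le Mc^2/6$, so

$$\|\theta_c-\theta^*\|\le(1+o(1))\frac{Mc^2}{6\mu}. \tag{2.6}$$

Let $e_k=E\|\theta_k-\theta_c\|^2$. Proposition 1 and C2 give

$$\mu^{-2}E\|\hat g(\theta)\|^2\le W+C\|\theta-\theta_c\|^2,\qquad W=\frac{\sigma^2p\,\kappa(\pi)}{2\mu^2c^2}+C.$$

With $\delta_k=C(c/k+1/k^2)$, it follows that

$$e_{k+1}\le(1-2/k+\delta_k)e_k+W/k^2.$$

Thus $e_2\le W+C$, and $k^2e_{k+1}\le(1+4\delta_k)(k-1)^2e_k+W$ for $k\ge2$. Iterating, for $k\le N$,

$$k^2e_{k+1}\le(W+C)\sum_{j=1}^k\exp(Cc\log N+C/j).$$

Since $c\log N\to0$ and $W\to\infty$,

$$e_{k+1}\le CW/k,\qquad e_{N+1}\le(1+o(1))W/N. \tag{2.7}$$

It remains to control the cross term. The vector $m_k=E\theta_k-\theta_c$ satisfies

$$m_{k+1}=\left(I-\frac{J(\theta_c)}{\mu k}\right)m_k+O(e_k/k).$$

The squared norm of the matrix is at most $1-2/k+\delta_k$. Hence $\|m_2\|\le C$, and for $k\ge2$,

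$$k\|m_{k+1}\|\le(1+4\delta_k)(k-1)\|m_k\|+Ce_k.$$

By (2.7), $\|m_{N+1}\|\le CW(\log N)/N=o(c^2)$. Together with (2.6) and (2.7), this gives

$$E\|\theta_{N+1}-\theta^*\|^2\le\frac{1+o(1)}{\mu^2}\left(\frac{\sigma^2p\,\kappa(\pi)}{nc^2}+\frac{M^2c^4}{36}\right).$$

Substituting $c$ yields (2.5). □

For FDSA, the same proof with $\lfloor n/(2p)\rfloor$ iterations gives the bound $\mathcal E(p)$. The error bound depends on $\kappa$ and $n$ only through $\kappa/n$. The optimal design therefore reaches the FDSA guarantee with $p/\kappa$ times fewer measurements.

### D. A Lower Bound for All Algorithms

*Proposition 3:* There are numbers $\eta_p>0$, depending only on $p$ and tending to 1, with the following property. For every $\mathcal F$ and all $K\ge K_0(\mathcal F,\mu,M)$,

$$\eta_p\,\mathcal E(\kappa)\le\liminf_{n\to\infty}n^{2/3}\mathcal R_n\le\limsup_{n\to\infty}n^{2/3}\mathcal R_n\le\mathcal E(\kappa). \tag{2.8}$$

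The proof turns a dual solution of (2.2) into losses that are hard to distinguish by measurements anywhere in $R^p$. The duality step follows the equivalence theory of optimal design [9]. The one-dimensional profile is the extremal spline of the Landau–Kolmogorov inequality [10], and the prior follows Pinsker [15]. Bounding the total information in a measurement over all coordinates is also the principle used in [21].

*Proof:* The upper bound is Proposition 2. The lower bound takes four steps.

*1) Duality.* Let $\pi^*$ be optimal and write $x_\ell=x_\ell(\pi^*)$. For any design $\pi$ and $0<s<1$, concavity gives

$$x_\ell((1-s)\pi^*+s\pi)\ge(1-s)x_\ell+sx_\ell(\pi).$$

Using the optimality of $\pi^*$ and letting $s\to0$, we obtain $\sum_\ell x_\ell(\pi)/x_\ell^2\le p\kappa$.

The expression $\sum_\ell x_\ell^{-2}E_\pi[1_{\ell\in B}P_\ell(B)^2]$ is continuous, linear in $\pi$ on a compact simplex, and convex in $(P_1,\dots,P_p)$. The minimax theorem [17] therefore allows the maximum over $\pi$ and the infimum over the $P_\ell$ to be interchanged. The resulting infimum is attained by coercivity. So there are $P_\ell\in V_\ell$ with $P_\ell(\{\ell\})=1$ and

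$$\sum_{\ell\in B}x_\ell^{-2}P_\ell(B)^2\le p\kappa\quad\text{for every }B. \tag{2.9}$$

Put $\alpha_\ell=1/(p\kappa x_\ell)$, so that $\sum_\ell\alpha_\ell=1$. Taking $B=\{\ell\}$ in (2.9) gives

$$\alpha_\ell\le(p\kappa)^{-1/2}\le p^{-1/2}. \tag{2.10}$$

This bound will make the result uniform in $\mathcal F$.

*2) The losses.* Let $\epsilon=1/(p+1)$. Extend $(3s-s^3)/2$ from $[-1,1]$ to the line by requiring it to change sign under a shift by 2. The extension is twice continuously differentiable, and its third derivative is $\pm3$ almost everywhere. Convolution with a narrow, even, smooth density gives a smooth, odd, periodic $\varphi$ with

$$|\varphi|\le1,\qquad|\varphi'''|\le3,\qquad\gamma:=\varphi'(0)\ge\tfrac32(1-\epsilon).$$

For $\xi\in R^p$, let the random set $B_\xi$ contain each $i$ independently with probability $\varphi(\xi_i)^2$. Define

$$\psi_\ell(\xi)=\varphi(\xi_\ell)\,EP_\ell(B_\xi\cup\{\ell\}).$$

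This function has the form (1.1) and has bounded derivatives of every order. On the axes, $\psi_\ell(su_j)=1_{j=\ell}\,\varphi(s)$. Jensen's inequality gives $\psi_\ell(\xi)^2\le E[1_{\ell\in B_\xi}P_\ell(B_\xi)^2]$, so by (2.9),

$$\sum_\ell x_\ell^{-2}\psi_\ell(\xi)^2\le p\kappa\quad\text{for every }\xi\in R^p. \tag{2.11}$$

Let $\mu'=(1+\epsilon)\mu$ and $R=(1-\epsilon)M/3$. With $h\to0$ to be chosen, put

$$L_v(\theta)=\tfrac12\mu'\|\theta\|^2+h^3\sum_\ell v_\ell\psi_\ell(\theta/h).$$

The following estimates are uniform over $\|v\|\le R$. The Hessian is $\mu'I+O(h)$, and the third derivatives are bounded independently of $h$. The stationarity equation first gives $\theta_v^*=O(h^2)$ and then

$$\theta_v^*=-\frac{\gamma h^2}{\mu'}v+O(h^3). \tag{2.12}$$

Since $\theta_v^*/h=O(h)$, we also have, uniformly in $s$,

$$(L_v)_{\ell\ell\ell}(\theta_v^*+su_\ell)=v_\ell\varphi'''(s/h)+O(h).$$

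Thus $L_v\in\mathcal L_K$ for $K\ge K_0(\mathcal F,\mu,M)$ and all small $h$.

*3) The Bayes risk.* Set

$$\delta=50p^{-1/6},\qquad\tau^2=\frac{R^2}{1+\delta},\qquad h^6=\frac{2\sigma^2p\kappa}{n\tau^2}.$$

Let the $v_\ell$ be independent $N(0,\tau^2\alpha_\ell)$ variables, and let an arbitrary algorithm measure $L_v$ at $h\xi_1,\dots,h\xi_n$. The measurements are affine in $v$, and the rule for choosing the points does not involve $v$. The posterior is therefore Gaussian, with precision matrix

$$\Lambda=\mathrm{diag}\left(\frac1{\tau^2\alpha_\ell}\right)+\frac{h^6}{\sigma^2}\sum_{k=1}^n\psi(\xi_k)\psi(\xi_k)^T.$$

Let $\beta_\ell=(nx_\ell)^{-1}\sum_kE\psi_\ell(\xi_k)^2$. Then $E\Lambda_{\ell\ell}=(1+2\beta_\ell)/(\tau^2\alpha_\ell)$, and (2.11) gives $\sum_\ell\alpha_\ell\beta_\ell\le1$. Using $(\Lambda^{-1})_{\ell\ell}\ge1/\Lambda_{\ell\ell}$ and Jensen's inequality twice, every estimate $\hat v$ satisfies

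$$E\|\hat v-v\|^2\ge E\,\mathrm{tr}\,\Lambda^{-1}\ge\tau^2\sum_\ell\frac{\alpha_\ell}{1+2\beta_\ell}\ge\frac{\tau^2}3. \tag{2.13}$$

*4) Restriction to the class.* Take $\hat v$ to be the projection of $-\mu'\hat\theta/(\gamma h^2)$ on the ball of radius $R$. The variable $Y=\|v\|^2/\tau^2$ has mean 1. By (2.10), its variance is $2\sum_\ell\alpha_\ell^2\le2p^{-1/2}$. When $\|v\|>R$, we have $Y>1+\delta$ and

$$\|\hat v-v\|^2\le4\tau^2Y\le4\tau^2(1+\delta)\delta^{-2}(Y-1)^2.$$

Hence (2.13) implies

$$\sup_{\|v\|\le R}E_v\|\hat v-v\|^2\ge\frac{\tau^2}3(1-\zeta_p),\qquad\zeta_p=\frac{24(1+\delta)}{\delta^2\sqrt p}.$$

Here $\zeta_p<1/2$ for all $p$, and $\zeta_p\to0$. By (2.12),

$$\mathcal R_n\ge(1-o(1))\frac{\gamma^2h^4\tau^2}{3\mu'^2}(1-\zeta_p).$$

Substituting $\gamma$, $h$, $\tau$, and $\mu'$ proves (2.8) with

$$\eta_p=(1-\epsilon)^{8/3}(1+\epsilon)^{-2}(1+\delta)^{-1/3}(1-\zeta_p).\qquad\square$$

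Since $\inf_p\eta_p>0$, (2.8) also determines the error within an absolute constant in every dimension.

## III. Relative Efficiency

### A. Efficiency of RDSA and SPSA

Let $\Gamma$ be the graph joining two parameters when they share a group. A set is *stable* if it contains no edge. The fractional chromatic number $\chi_f$ is the least $\chi$ for which some random stable set contains every vertex with probability at least $1/\chi$.

Let $T$ be the third-derivative tensor at $\theta^*$, and let $T_0=(T_{\ell\ell\ell})_\ell$. The leading bias of the RDSA gradient is $c^2b/6$, where $b=E[d\,T(d,d,d)]$, and its noise covariance does not depend on the distribution of $d$ [4, eq. (2.4)]. When $H(\theta^*)=\mu I$, the optimally tuned measurement counts of RDSA and FDSA are thus in the ratio $\|b\|:p\|T_0\|$.

The RDSA counterpart of $\kappa(\pi)$ is accordingly the least $\kappa_{\rm RD}\in[0,\infty]$ such that $\|b\|\le\kappa_{\rm RD}\|T_0\|$ for all tensors $T$ allowed by (1.1).

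*Proposition 4:* Among all distributions with $Edd^T=I$ and finite fourth moments, including those with dependent components, the minimum of $\kappa_{\rm RD}$ is $\chi_f$.

*Proof:* If $i$ and $\ell$ are adjacent, the cubic $\theta_\ell\theta_i^2$ has $T_0=0$ and $b_\ell=6Ed_\ell^2d_i^2$. A finite $\kappa_{\rm RD}$ therefore requires the support of $d$ to be stable almost surely. The cubic $\theta_\ell^3$ and the Cauchy–Schwarz inequality give

$$\kappa_{\rm RD}\ge Ed_\ell^4\ge1/\Pr(d_\ell\ne0)$$

for every $\ell$. Hence $\kappa_{\rm RD}\ge\chi_f$.

Conversely, by deleting vertices at random if necessary, choose a random stable set $B$ whose inclusion probabilities all equal $1/\chi_f$. Then $d_\ell=\sqrt{\chi_f}\,\Delta_\ell1_{\ell\in B}$ gives $b=\chi_fT_0$. □

The cubic $\theta_\ell\theta_i^2$ also shows that SPSA has no finite factor of this kind once $\Gamma$ has an edge.

### B. Efficiency of the Optimal Design

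Suppose that every parameter lies in at most $D$ groups. Consider the packing program

$$\kappa_*=\min\left\{\frac1p\sum_\ell\frac1{\lambda_\ell}:\ \lambda_\ell>0,\ \ \sum_{\ell\in F}\lambda_\ell\le1\text{ for all }F\in\mathcal F\right\}. \tag{3.1}$$

It has $p$ variables and one constraint per group.

*Proposition 5:* For every $\mathcal F$,

$$\kappa_*\le\kappa\le104\,\lceil\log_22D\rceil\,\kappa_*.$$

The upper bound uses extrapolation in the fraction of parameters perturbed. This idea appears in [7] for experiments on networks. It is combined here with random rounding followed by deletion, as used for packing problems in [3].

*Lemma 1:* Let $A$ be a random set that always meets every group in at most $m$ points. Then some design has $x_\ell\ge\Pr(\ell\in A)/(2m-1)^2$ for all $\ell$.

*Proof:* Put $\nu=2m-1$, and for $j=1,\dots,2\nu$ let

$$\omega_j=\frac{(2j-1)\pi}{2\nu},\qquad\rho_j=\frac1{4\nu^2\sin^2(\omega_j/2)},$$

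where $\pi$ in $\omega_j$ is the usual constant. The interpolation formula of M. Riesz [22, ch. X] states that $\sum_j\rho_j=1$, and that every trigonometric polynomial $f$ of degree at most $\nu$ satisfies

$$f'(0)=\nu\sum_j(-1)^{j+1}\rho_jf(\omega_j). \tag{3.2}$$

Draw $j$ with probability $\rho_j$, independently of $A$. Form $B$ by keeping each point of $A$ independently with probability $q=\sin^2\omega_j$.

Fix $A\ni\ell$ and $P\in V_\ell$ with $P(\{\ell\})=1$. Given $\ell\in B$, each term of $P(B)$ depends on at most $m-1$ retention decisions. Its conditional mean is therefore a polynomial $Q(q)$ of degree at most $m-1$, with $Q(0)=1$. Apply (3.2) to $f(\omega)=\sin\omega\;Q(\sin^2\omega)$. The Jensen and Cauchy–Schwarz inequalities give

$$E[1_{\ell\in B}P(B)^2\mid A]\ge\sum_j\rho_jf(\omega_j)^2\ge\nu^{-2}.$$

Averaging over $A$ completes the proof. □

*Proof of Proposition 5:* For $\ell\in F$, the indicator of $B\cap F=\{\ell\}$ is admissible in (2.1). These events are disjoint for different $\ell\in F$. Hence $\sum_{\ell\in F}x_\ell(\pi)\le1$ for every design, and $\kappa\ge\kappa_*$.

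For the upper bound, let $\lambda$ solve (3.1) and put $t=\lceil\log_22D\rceil$. Call $\ell$ *light* if $\lambda_\ell\le1/t$.

Select each light $\ell$ independently with probability $t\lambda_\ell$. Obtain $A$ by deleting every selected point that lies in a group with more than $3t$ selected points. Given that $\ell$ is selected, the number $Z$ of other selected points in a group $F\ni\ell$ satisfies $E2^Z\le e^t$. Therefore

$$\Pr(Z\ge3t)\le(e/8)^t\le1/(2D).$$

It follows that $\Pr(\ell\in A)\ge t\lambda_\ell/2$. Lemma 1 with $m=3t$ gives a design with $x_\ell\ge\lambda_\ell/(72t)$ for all light $\ell$.

Every other parameter belongs to a set

$$A_m=\{\ell:1/(2m)<\lambda_\ell\le1/m\},$$

where $m<t$ is a power of 2. This set meets each group in fewer than $2m$ points. Lemma 1 gives a design with $x_\ell\ge1/(16m^2)\ge\lambda_\ell/(16m)$ on $A_m$.

Mix these designs with probabilities proportional to $72t$ and to the numbers $16m$. These numbers sum to less than $104t$. By concavity, the mixture has $x_\ell\ge\lambda_\ell/(104t)$ for every $\ell$. □

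If all groups have size at most $r$, then $\lambda_\ell=1/r$ is feasible and $\kappa_*\le r$. The next result shows that the logarithm in Proposition 5 is necessary. Its proof applies a Chebyshev polynomial to the size of a set, as in [14], and then discards most of the monomials by sampling.

*Proposition 6:* Let $1\le r\le p$ and $D\ge1$, and put

$$S=\min\{p,\ r^2,\ r\log_22D\}.$$

Consider all families with groups of size at most $r$ and at most $D$ groups per parameter. The largest $\kappa$ among them lies between $S/504$ and $208S$.

*Proof:* The upper bound follows from $\kappa\le p$, Lemma 1 with $A=\{1,\dots,p\}$, and Proposition 5.

For the lower bound, set

$$t=\max\left\{1,\left\lfloor\min\{r,\ p/r,\ \tfrac1{10}\log_2D\}\right\rfloor\right\}.$$

Then $t\le r$, $tr\le p$, and $t\ge S/(21r)$.

With $\nu=2t-1$, define the polynomial $Q(q)=\sum_{j<t}Q_jq^j$ by

$$Q(\sin^2\omega)=\frac{\sin\nu\omega}{\nu\sin\omega}.$$

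It has $Q(0)=1$, and on $[0,1]$ it satisfies $|Q|\le1$ and $qQ(q)^2\le\nu^{-2}$. All its zeros are positive, so its coefficients alternate in sign. Hence

$$\sum_j|Q_j|=Q(-1)=\nu^{-1}\sinh\left(\nu\log(1+\sqrt2)\right)\le6^t.$$

We first construct a family on $t^2$ vertices. Draw $4t^436^t$ independent sequences $(i_1,\dots,i_{t-1})$ of independent uniform vertices. For a vertex set $B$, let $\hat Q(B)$ be the average over these sequences of

$$1+\sum_{j=1}^{t-1}Q_j\,1\{i_1,\dots,i_j\in B\}.$$

This quantity has mean $Q(|B|/t^2)$ and absolute value at most $6^t$. By Hoeffding's inequality, $\hat Q(B)$ differs from its mean by more than $1/t$ with probability at most $2e^{-2t^2}$. There are $2^{t^2}$ sets $B$, so we can fix sequences for which no such deviation occurs.

Take as groups the sets $\{\ell,i_1,\dots,i_{t-1}\}$, over all vertices $\ell$ and all the sequences. If $t=1$, there is only one group. Otherwise their number is at most $4t^636^t\le2^{10t}\le D$.

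The function $P_\ell(B)=\hat Q(B\setminus\{\ell\})$ is admissible in (2.1). For $|B|=k\ge1$,

$$\sum_{\ell\in B}P_\ell(B)^2\le2kQ\left(\frac{k-1}{t^2}\right)^2+\frac{2k}{t^2}\le2\left(\frac{t^2}{\nu^2}+1\right)+2\le6. \tag{3.3}$$

Now replace each vertex by a class of $\lfloor r/t\rfloor$ parameters, and each group by the union of its classes. The new groups have size at most $r$. They cover a set $U$ with $tr/2\le|U|\le p$. For a parameter $\ell$ in class $i$, use the admissible function

$$P'_\ell(B)=1\{\ell\text{ is the only point of }B\text{ in class }i\}\;P_i(\bar B),$$

where $\bar B$ is the set of classes that meet $B$. At most one parameter per class contributes, so (3.3) holds for the $P'_\ell$ as well. Every design therefore has $\sum_{\ell\in U}x_\ell\le6$, and thus

$$\sum_{\ell\in U}\frac1{x_\ell}\ge\frac{|U|^2}6\ge\frac{|U|\,tr}{12}.$$

Cover at least half of the $p$ parameters by disjoint copies of $U$, and put the rest in singleton groups. Then $\kappa\ge tr/24\ge S/504$. □

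### C. Practical Considerations

Program (2.2) has exponentially many variables, but the designs in Lemma 1 come with explicit weights. By (3.2), the weights

$$w_\ell=\frac{(-1)^{j+1}\nu}{\Pr(\ell\in A)\,\sin\omega_j}$$

give the mean (1.3), and they have $E[1_{\ell\in B}w_\ell^2]=\nu^2/\Pr(\ell\in A)$. The proof of Proposition 2 applies with this second moment in place of $1/x_\ell$.

For $m=2$ the rule is short. With probability $8/9$, perturb each point of $A$ with probability $1/4$ and use the weight $6$. Otherwise, perturb all of $A$ and use the weight $-3$. In both cases, divide component $\ell$ by $\Pr(\ell\in A)$.

The results have three limitations. The tuning in Proposition 2 uses $\mu$, $M$, $\sigma$, and $n$. The sample size at which (2.5) becomes accurate depends on $K$ and on the design. Finally, the lower bound allows large cross partials, so it does not exclude a further saving when they are known to be small.

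The upper bound does apply to such smaller classes. If the Hessian is 1-Lipschitz in operator norm, C3 holds with $M=\sqrt p$. For fixed $\mu$ and $\sigma$, Propositions 2 and 5 then give an asymptotic error

$$O\!\left(p\,(r\log(2D)/n)^{2/3}\right).$$

This matches the additive rate of [2] for bounded $r$ and $D$. It is below the unstructured minimax rate $p^{4/3}n^{-2/3}$ of [1] and [21] whenever $r\log2D=o(\sqrt p)$.

## IV. Examples

The entries of Table I are derived from Section III; no simulation is involved.

**TABLE I**
**Factor That Replaces the FDSA Factor $p$**

| Groups | Best RDSA ($\chi_f$) | Optimal design ($\kappa$) |
|---|---|---|
| Singletons | $1$ | $1$ |
| One group of all parameters | $p$ | $p$ |
| All runs of $r$ neighbors on a cycle, $r$ dividing $p$ | $r$ | $r$ |
| Rows and columns of an $r\times r$ array | $r$ | $r$ |
| Lines of a projective plane over a finite field, $p=r^2-r+1$ | $p$ | between $r$ and $9r$ |

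In each row, the groups have a common size $r$ and all parameters lie in equally many groups. Summing the constraints in (3.1) gives $\sum_\ell\lambda_\ell\le p/r$, so $\kappa_*=r$. Lemma 1 with $m=1$ gives $\kappa\le\chi_f$. The first four graphs can be colored with $r$ colors, which settles those rows.

More generally, suppose the groups are the maximal cliques of a perfect graph. Every feasible $\lambda$ in (3.1) is then the vector of inclusion probabilities of a random stable set [5]. Hence $\kappa=\kappa_*$, and negative weights are unnecessary.

In the last row, any two parameters share a line. The graph $\Gamma$ is complete, so no RDSA distribution can guarantee any saving over FDSA. A nondegenerate conic, however, has $r$ points and meets each line at most twice. Let $A$ be its image under a uniformly random projective transformation. Lemma 1 with $m=2$ gives $\kappa\le9p/r\le9r$. For the plane of order 101, this means $\kappa\le910$ with $p=10\,303$.

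## V. Conclusion

Under C1–C3, with Gaussian noise and a sufficiently large bound on the cross partials, the factor $p$ in the cost of FDSA can be replaced by $\kappa$. In large dimension, no sequential algorithm improves on this to first order, whatever the family of groups.

To guarantee a finite factor, RDSA must never perturb two interacting parameters together, and its cost is the fractional chromatic number. Signed weights allow such parameters to be perturbed together while cancelling their interactions exactly. The cost is then given by the packing program (3.1), up to a factor that is logarithmic in the overlap of the groups and that some families require.
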